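# Link-Breaking Attacks on Distributed Averaging: Where the Greedy Rule Is Always Optimal, and Why the General Problem Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an adversary who delays continuous-time averaging on a connected weighted network of $n$ nodes and $m$ links by breaking at most $\ell$ links at each instant, where $1\le\ell<m$. Khanafer, Touri and Başar asserted that it is optimal to break the links that dissipate the most power; this is known to fail in general. We prove that the rule, with suitable tie-breaking, is optimal for all initial states and horizons in exactly three explicit families of networks and budgets. In every other case it fails on an open set of initial states, for all but at most $2n-3$ horizons. We also prove that, for all fixed $\ell\ge1$ and $\delta\in(0,1)$, the adversary's optimal utility is NP-hard to approximate within $2^{n^{1-\delta}}$ when the weights and the horizon are written in binary.

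## I. Introduction

Local averaging is a basic way for the agents of a network to agree on a common value [1], [2]. Its speed depends on which links are available, so it is natural to ask how much harm a deliberate sequence of link failures can do.

Khanafer, Touri and Başar [3] posed this as a finite-horizon control problem. Their main theorem states that an optimal adversary always breaks the $\ell$ links with the largest power $a_{ij}(x_i-x_j)^2$. We call this the *greedy rule*. The rule was carried over to games against a network designer in [4], [5], and the title of [5] asks when such strategies are optimal.

Etesami [6] gave a counterexample to the solution claimed in this line of work. He also studied a discrete-time problem in which one set of links is removed for all time. With the budget part of the input, he proved it strongly NP-hard, and hard to approximate within a nearly polynomial factor under the exponential time hypothesis. For a fixed budget, that problem is solved by enumeration. Ron, Margaliot and Branicky [7] treated worst-case switching between consensus protocols by relaxation and the maximum principle (MP), and we use the same framework. Hardness results for more general switched linear systems appear in [8], [9].

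Here we replace the main theorem of [3] by a necessary and sufficient condition. The greedy rule is optimal for all initial states and horizons exactly in the following cases:

- uniformly weighted networks with $\ell=m-1$;
- uniformly weighted complete networks with $\ell\le2$;
- certain networks on three or four nodes with $\ell=1$.

In these cases it achieves more than [3] asserts: with suitable tie-breaking, it maximizes the disagreement at every instant.

We then show that on general weighted networks even an exponentially coarse estimate of the optimal utility is NP-hard to obtain. Unlike the results of [6], this concerns the time-varying problem of [3], holds already for $\ell=1$, and needs no assumption beyond $\mathrm P\ne\mathrm{NP}$. It uses exponentially large weight ratios and horizons.

Section II contains the model and the classification, and Section III the hardness result. Section IV gives two examples, and Section V concludes.

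## II. An Adversary That Breaks the Links of Highest Power

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected simple graph with $n$ nodes and $m$ links, and let $1\le\ell<m$. Link $e=ij$ has weight $a_e=a_{ij}>0$, and $a_{ij}=0$ for non-adjacent nodes. With $\chi_i$ the $i$-th unit vector, put $b_e=\pm\sqrt{a_e}(\chi_i-\chi_j)$; the sign is at our disposal. The *power* of $e$ is $w_e(x)=(b_e^\top x)^2$.

A *strategy* is a measurable function $u(t)$ with values in
$$\mathcal P=\Big\{u\in[0,1]^{\mathcal E}:\ \sum_e u_e\le\ell\Big\}.$$
The state obeys
$$\dot x=-L(u)x,\qquad L(u)=\sum_e(1-u_e)b_eb_e^\top,\qquad x(0)=x_0 .$$
We write $L=L(0)$, and $L_S=L(1_S)$ for a set $S$ of links. The average is conserved, so we subtract it and work in $X=\mathbf 1^\perp$. Vectors used only to compare powers will not be centered. The adversary maximizes
$$J(u)=\int_0^Tk(t)|x(t)|^2\,dt,$$
where the kernel $k$ is positive and locally integrable on $[0,\infty)$.

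The following facts are standard (see [7]). The set of strategies on $[0,T]$ is weak-\* compact. The trajectory, in the uniform norm, depends continuously on $(x_0,u)$. The piecewise constant $\{0,1\}$-valued strategies are dense. Hence the maximum $J^\star$ is attained, and it equals the supremum over the strategies allowed in [3].

Let $\Phi$ be the transition matrix of $u$, and define the co-state $p(t)=\int_t^Tk(s)\Phi(s,t)^\top x(s)\,ds$. The derivative of $J$ at $u$ in the direction $v-u$ is $-2\int_0^Tp^\top(L(v)-L(u))x\,dt$. This gives the MP: if $u$ is optimal, then for almost every $t$,
$$u(t)\ \text{ maximizes }\ v\mapsto\sum_e v_e\,(b_e^\top p(t))(b_e^\top x(t))\ \text{ over }\mathcal P. \tag{1}$$

A strategy is *greedy* if $u(t)$ maximizes $\sum_ev_ew_e(x(t))$ over $\mathcal P$ for almost every $t$. This allows every way of breaking ties. A *greedy set* at $x$ is a set of $\ell$ links of highest power.

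Call the network and budget *listed* if, after the largest weight is scaled to $1$, one of the following holds.

- **(L1)** $\ell=m-1$ and all weights are $1$.
- **(L2)** $\ell\le2$, the graph is complete, and all weights are $1$.
- **(L3)** $\ell=1$; the links of weight $1$ form a spanning path with $n=3$ or a spanning cycle with $n=4$; and every other link has weight at most $1/4$.

**Theorem 1.** *Let $\mathcal G$ be connected and $1\le\ell<m$.*

*(a) In a listed case, for every $x_0\in X$ there is a set $S$ of $\ell$ links such that the constant strategy $1_S$ is greedy and the trajectory of every strategy satisfies*
$$|x(t)|\le|e^{-tL_S}x_0|\qquad\text{for all }t\ge0 .$$
*In particular, $1_S$ is optimal for every horizon and kernel.*

*(b) In any other case, fix any kernel. For every $T>0$, with at most $2n-3$ exceptions, there is a nonempty open set of initial states from which no greedy strategy is optimal.*

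The proof examines the states at which the greedy set changes. The *tie hyperplanes* are the subspaces $(b_e\pm b_f)^\perp$ of $X$, for $e\ne f$. If $x$ lies on at most one of them, then at most one link has zero power at $x$. The vertices of $\mathcal P$ that maximize $\sum v_ew_e(x)$ are then exactly the indicators of the greedy sets. A *wall point* is a point that lies on exactly one tie hyperplane and has more than one greedy set.

**Lemma 1.** *Let $x$ be a wall point on the hyperplane $H$. Any two distinct greedy sets at $x$ have the form $S$ and $S'=S-e+f$. The signs can be chosen so that $b_e^\top x=b_f^\top x=\theta>0$. Then $d=b_e-b_f$ is normal to $H$, and $(L_{S'}-L_S)x=\theta d$. Near $x$, the greedy set is constant on each side of $H$, and the two sets differ.*

*Proof.* Let $Z$ be the set of links whose power equals the $\ell$-th largest power $\theta^2$. Then $|Z|\ge2$, so $\theta>0$. Choose signs with $b_e^\top x=\theta$ on $Z$. All differences of these vectors are normal to $H$, so the vectors are distinct points of a line normal to $H$.

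A two-dimensional subspace contains at most three link vectors of a simple graph, so $|Z|\le3$. The greedy sets contain a fixed number of the links of $Z$, either one or two, so any two of them differ by one exchange. The identity for $L_{S'}-L_S$ is immediate. Finally, the order of the powers in $Z$ is reversed on crossing $H$. ∎

At a wall point, we let $S$ and $S'=S-e+f$ denote the greedy sets on the sides $d^\top x>0$ and $d^\top x<0$, and we put $L_*=L_{S\cup S'}$. The wall point is a *mirror* if $a_e=a_f$ and $d$ is an eigenvector of $L_*$.

**Lemma 2.** *At a mirror, the reflection in $H$ conjugates $L_S$ to $L_{S'}$. Conversely, if $y^\top e^{-tL_S}y=y^\top e^{-tL_{S'}}y$ for all $y\in H$ and $t\ge0$, then the wall point is a mirror.*

*Proof.* We have $L_S=L_*+b_fb_f^\top$ and $L_{S'}=L_*+b_eb_e^\top$. At a mirror, the reflection commutes with $L_*$ and exchanges $b_e$ and $b_f$. This proves the first statement.

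For the converse, put
$$s=\tfrac12(b_e+b_f),\qquad \bar L=L_*+ss^\top+\tfrac14dd^\top,\qquad \Delta=\tfrac12(sd^\top+ds^\top).$$
Then $L_{S'}=\bar L+\Delta$ and $L_S=\bar L-\Delta$, and $\Delta y=\frac12(s^\top y)d$ for $y\in H$. The form $s^\top y$ does not vanish identically on $H$. Comparing the coefficients of $t^2$ gives
$$0=|L_{S'}y|^2-|L_Sy|^2=2(s^\top y)\,d^\top\bar Ly .$$
Thus $\bar LH\subseteq H$, and $d$ is an eigenvector of $\bar L$. The coefficients of $t^3$ now give
$$0=y^\top(L_{S'}^3-L_S^3)y=\tfrac12(s^\top y)^2(s^\top d)|d|^2 .$$
Hence $a_e-a_f=s^\top d=0$, and $L_*d=\bar Ld-\frac14|d|^2d$ is a multiple of $d$. ∎

The next result holds on every network. It says that a greedy adversary who has to switch is almost never optimal.

**Theorem 2.** *Fix $T$ and $k$. For almost every $x_0\in X$, any strategy that is both greedy and optimal equals $1_S$ almost everywhere, where $S$ is the unique greedy set at $x_0$.*

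*Proof.* Along a greedy trajectory, $\dot x+Lx$ is a subgradient at $x$ of the convex function $\frac12\max_{v\in\mathcal P}\sum v_ew_e(x)$. By monotonicity of subgradients, two greedy trajectories satisfy $\frac d{dt}|x-\tilde x|^2\ge-2\|L\|\,|x-\tilde x|^2$. Therefore
$$|x(0)-\tilde x(0)|\le e^{\|L\|T}|x(T)-\tilde x(T)| .$$
So the initial state of a greedy trajectory is a Lipschitz function of its final state $z$, and null sets of final states may be discarded. Discard first the initial and final states that lie on tie hyperplanes.

Let $u$ be greedy and optimal, and let $S$ be the greedy set at $z$. Let $\tau<T$ be the least time such that $u=1_S$ almost everywhere on $[\tau,T]$. If $\tau=0$ we are done, so suppose $\tau>0$.

There are times arbitrarily close to $\tau$ at which $u(t)\ne1_S$ and $u(t)$ maximizes both the greedy form and the form in (1). The common maximizers are a face of $\mathcal P$, which then has a vertex other than $1_S$. By finiteness and continuity, $1_S$ and some other vertex both maximize both forms at time $\tau$. So $y=x(\tau)$ lies on a tie hyperplane $H=d^\perp$.

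The map $(\tau,y)\mapsto z=e^{-(T-\tau)L_S}y$ from $(0,T)\times H$ to $X$ is smooth, and the two spaces have equal dimension. It therefore suffices to show that the possible pairs $(\tau,y)$ form a null set, for each $S$ and $H$. We may assume that $y$ lies on no other tie hyperplane. Lemma 1 then gives $d^\top p(\tau)=0$, that is,
$$d^\top\phi_\tau(L_S)y=0,\qquad \phi_\tau(\lambda)=\int_\tau^Tk(t)e^{-2(t-\tau)\lambda}\,dt. \tag{2}$$

The vector $d$ is not an eigenvector of $L_S$, since otherwise $z\in H$. Because $\phi_\tau$ is strictly decreasing, $d$ is not an eigenvector of $\phi_\tau(L_S)$ either. So for each $\tau$, (2) confines $y$ to a proper subspace of $H$. Fubini's theorem completes the proof. ∎

We now determine the networks that have only mirrors.

**Lemma 3.** *Every wall point is a mirror if and only if the network and budget are listed.*

*Proof.* Scale the largest weight to $1$. Links of weight $1$ are *heavy*, and the others are *light*.

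*Sufficiency.* In case (L1), $L_*=0$.

In case (L2), $L_*$ acts on $X$ as $nI$ minus the Laplacian of $S\cup S'$. Off the tie hyperplanes, the top link joins the maximum of $x$ to its minimum, and the second link shares its upper or its lower end.

If $\ell=1$, the links $e,f$ are the top two near the wall point. So $S\cup S'$ is a star and $d$ is a difference of two leaves, which is an eigenvector. If $\ell=2$, let $g$ be the common link of $S$ and $S'$. When $e,f$ share the same end with $g$, we again have a star and a difference of two leaves. Otherwise $S\cup S'$ is a triangle supporting $d$, or a path on four nodes with $d=\pm(1,-1,-1,1)$. In both cases $d$ is an eigenvector.

In case (L3), a light link is a chord of a heavy path of length two. Its power is at most the larger of the powers on that path. So $e$ and $f$ are heavy.

For the path $1,2,3$, the vector $d$ is $\pm(1,0,-1)$ or $\pm(1,-2,1)$. Both are eigenvectors of the Laplacian of the chord. For the cycle $1,2,3,4$, the four differences around the cycle sum to zero. If those of $e$ and $f$ had the same sign, all four powers would tie, whereas at most three can. So $d$ is $\pm(1,0,-1,0)$, $\pm(0,1,0,-1)$ or $\pm(1,-1,1,-1)$. In each case it is an eigenvector of the Laplacian of the two remaining heavy links, and of the Laplacian of each chord.

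*Necessity.* Suppose that every wall point is a mirror. Call $S$ *regular* if it is the unique greedy set at some point. A generic segment changes its greedy set only at wall points. By Lemma 2:

**(I)** All regular sets $S$ have the same multiset of weights and the same value of $\operatorname{tr}L_S^2$.

We produce wall points as follows.

**(W)** Suppose that at $x$ exactly $\ell-1$ links have power above $\theta^2>0$. Suppose that the links of power $\theta^2$ are $e$, $f$, and possibly a third whose vector lies between $b_e$ and $b_f$, with signs as in Lemma 1. Then generic nearby points of $(b_e-b_f)^\perp$ are wall points exchanging $e$ and $f$.

Let $q=m-\ell$. If $q=1$, any link can be the only one of zero power, so (I) gives (L1). Assume from now on that $q\ge2$.

*Step 1: every node has degree greater than $\ell$.* If $n=3$, then $m=3$ and $\ell=1$, and the claim holds. Let $n\ge4$.

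We first exclude $q=2$. The two lowest links can be made adjacent, by giving nearly equal values to three connected nodes. Any two disjoint links can also be made the lowest. By (I), there are no two disjoint links, so $\mathcal G$ is a star.

On a star the numbers $b_e^\top x$ can be prescribed freely. Take three links $g,e,f$. By (W), both $b_e+b_f$ and $b_e-b_f$ are eigenvectors of $b_gb_g^\top$. Neither is parallel to $b_g$, so both are orthogonal to it. This contradicts $b_e^\top b_g\ne0$. Hence $q\ge3$.

Now suppose that $\deg v\le\ell$. Fix generic values on $\mathcal G-v$, which has at least $q$ links. Let $f=ij$ be its $q$-th lowest link, and let $\mathcal G_*$ be the graph formed by its $q-1$ lowest links. We claim that
$$\text{the components of }i\text{ and }j\text{ in }\mathcal G_*\text{ have at most two nodes each.} \tag{3}$$

Say $x_i>x_j$, and decrease $x_v$ from $+\infty$. By genericity, the first change of the greedy set occurs at a wall point. It occurs while $x_v$ still exceeds the values of all neighbors of $v$, and it exchanges some link $vh$ with $f$. There $L_*$ is the Laplacian of $\mathcal G_*$, and $d$ is a positive multiple of $\chi_v-\chi_h-\chi_i+\chi_j$.

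Since $v$ is isolated in $\mathcal G_*$, the eigenvalue of $d$ is zero. So $d$ is constant on the components of $\mathcal G_*$. It is negative at $i$, and nowhere else except possibly at $h$. This proves (3) for $i$, and replacing $x$ by $-x$ proves it for $j$.

Suppose that $\mathcal G-v$ is connected. Order its nodes so that each one after the first is adjacent to an earlier one, and give them rapidly increasing generic values. Every initial segment of the links, sorted by increasing power, then forms a connected graph. So $f$ touches a component of $\mathcal G_*$ with $q-1\ge2$ links, contrary to (3). Thus every node that is not a cut node has degree greater than $\ell$.

It remains to treat a cut node $v$, for which $2\le\deg v\le\ell$. A node $z$ farthest from $v$ is not a cut node, so $\deg z>\ell$. It is not adjacent to $v$, since otherwise $\deg v=n-1\ge\deg z$. Take values near $\chi_z$. Exactly $\ell-\deg v$ links of $\mathcal G-v$ rank above $f$. Hence $f$ is incident to $z$, and $z$ has at least $\deg v\ge2$ links in $\mathcal G_*$. This again contradicts (3).

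*Step 2: regular sets contain only heavy links.* By (I), all regular sets contain the same number $r$ of heavy links. Near $\chi_v$, a regular set consists of $\ell$ heaviest links at $v$, so $r\ge1$.

If $r<\ell$, every node has exactly $r$ heavy links, and some link $ij$ is light. A regular set near $\chi_i+\chi_j$ then has at least $\min(2r,\ell)>r$ heavy links, a contradiction. So $r=\ell$, and every node has heavy degree at least $\ell$. The heavy links also connect all the nodes: otherwise, near the indicator of a heavy component, the top link would be light.

*Step 3: nodes of heavy degree greater than $\ell$.* Call $i,j$ *twins* if $a_{iz}=a_{jz}$ for all $z\ne i,j$. This means that exchanging them is an automorphism, so it is an equivalence relation.

Let $v$ have heavy degree greater than $\ell$, and let $i,j$ be heavy neighbors of $v$. Perturb $\chi_v$ so that $\ell-1$ other heavy links at $v$ rank first and $vi$, $vj$ tie next. By (W), $\chi_i-\chi_j$ is an eigenvector of $L_*$. The rows $z\notin\{v,i,j\}$ of the eigenvalue equation show that $i,j$ are twins.

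*Step 4: nodes of heavy degree $\ell$.* Let $v$ be such a node and $i$ any heavy neighbor of $v$. Then $i$ has another heavy neighbor $j$. This follows from the degree bound if $\ell\ge2$, and from connectivity if $\ell=1$.

At $\chi_v+\frac12\chi_i$, only $\ell-1$ heavy links have power above $1/4$. By Step 2, every light link at $v$ therefore has weight at most $1/4$.

For small $\eta>0$, (W) applies at $\chi_v+\frac{1-\eta}2\chi_i-\eta\chi_j$ to the links $vi$ and $ij$. The only possible third tied link is $vj$, with weight $1/4$. Here $d=\chi_v-2\chi_i+\chi_j$, and row $z$ of the eigenvalue equation reads
$$a^\circ_{zv}+a_{zj}=2a_{zi}\qquad(z\notin\{v,i,j\}), \tag{4}$$
where $a^\circ_{zv}\le1/4$ equals $a_{zv}$ if $zv$ is light and $0$ otherwise. By (4), $i$ has no third heavy neighbor. In particular $\ell\le2$.

If $\ell=1$, Step 3 at $i$ makes $v,j$ twins. The heavy graph is then the path $v,i,j$, and (L3) holds.

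If $\ell=2$, then $i$ also has heavy degree $\ell$. Repeating the argument shows that the heavy graph is a cycle and that all light weights are at most $1/4$. By Step 1, $n\ge4$. Apply (4) to the other heavy neighbor $z$ of $j$. It gives $a_{zi}\ge1/2$ for the chord $zi$, a contradiction.

*Step 5: all heavy degrees exceed $\ell$.* By Step 3, nodes joined by a heavy walk of even length are twins. So either $\mathcal G$ is complete with unit weights, or the heavy graph is complete bipartite and each side consists of twins. In both cases the automorphisms act transitively on the heavy links, so $b_e^\top Lb_e$ is constant on them. Now
$$\operatorname{tr}L_S^2=\operatorname{tr}L^2-2\sum_{e\in S}b_e^\top Lb_e+\sum_{e,f\in S}(b_e^\top b_f)^2 .$$
By (I), all regular sets have the same number of adjacent pairs of links. Some regular set is a star, so no regular set contains two disjoint links.

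In the complete case, the top three links at $(4,3,0,\dots,0,-3,-4)$ include two disjoint ones. So $\ell\le2$, which is (L2).

In the bipartite case, take $i,i'$ on one side and $j,j'$ on the other. Put $x_i=1+\eta$, $x_j=\eta$, $x_{j'}=1$, $x_{i'}=0$, and give the other nodes the value $1/2$. The top two links are $ij$ and $i'j'$, which are disjoint. So $\ell=1$.

By (W), $\chi_i+\chi_{i'}-\chi_j-\chi_{j'}$ is an eigenvector of $L_*$. A fifth node $z$, say on the side of $i$, would satisfy $a_{zi}+a_{zi'}=2$, although neither link is heavy. So the heavy graph is a 4-cycle. Step 2, applied near $\chi_i-\chi_{i'}$, gives $4a_{ii'}\le1$, and likewise $4a_{jj'}\le1$. This is (L3). ∎

*Proof of Theorem 1.* (a) Consider the cones
$$C=\{x\in X:\ b_e^\top x\ge|b_f^\top x|\ \text{ for all }e\in S,\ f\notin S\},$$
over all sets $S$ of $\ell$ links and all choices of signs. Keep those with nonempty interior. They cover $X$.

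A generic point of a facet of $C$ is a wall point with inner normal $d$, and it is a mirror by Lemma 3. At such a point,
$$d^\top(-L_Sx)=-d^\top L_*x-\theta\,d^\top b_f=\tfrac12\theta|d|^2>0 .$$
By continuity, $d^\top(-L_Sx)\ge0$ on the whole facet. Nagumo's theorem [11] states that a closed convex set is invariant under a Lipschitz vector field that lies in its tangent cone at every boundary point. Hence $e^{-tL_S}C\subseteq C$ for $t\ge0$, and $1_S$ is greedy from every $x_0\in C$.

For $x\in C$ define $W(s,x)=x^\top e^{-2sL_S}x$. This does not depend on the choice of the cone containing $x$. Indeed, two such cones are joined by a generic segment that meets only tie hyperplanes through $x$. At each change of the greedy set along it, the reflection of Lemma 2 fixes $x$.

Fix a time $t_1$ and any strategy, and let $\omega(t)=W(t_1-t,x(t))$. This is a continuous selection from finitely many Lipschitz functions of $t$. It is therefore Lipschitz, and at almost every $t$ its derivative equals that of every branch that agrees with it at $t$. Choose $C\ni x(t)$, and put $\pi=e^{-2(t_1-t)L_S}x(t)$. Then
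$$\dot\omega=2\sum_e\big(u_e-1_S(e)\big)(b_e^\top\pi)(b_e^\top x).$$
Both $\pi$ and $x$ lie in $C$. So the products indexed by $S$ are nonnegative and at least as large as all the others. Hence $\dot\omega\le0$, and $|x(t_1)|^2=\omega(t_1)\le\omega(0)=W(t_1,x_0)$.

(b) By Lemma 3, some wall point is not a mirror. Nearby points of its hyperplane are wall points with the same sets $S,S'$. A quadratic form that vanishes on an open subset of $H$ vanishes on $H$. So by Lemma 2 we can choose such a point $y$ for which
$$h(t)=y^\top(e^{-2tL_S}-e^{-2tL_{S'}})y$$
is not identically zero.

The function $h$ is a combination of at most $2n-2$ real exponentials, so it has at most $2n-3$ zeros. The integral $\int_0^Tkh$ vanishes at $T=0$, and $h$ has a zero between any two of its zeros. So the integral vanishes for at most $2n-3$ positive $T$.

Take any other $T$, and suppose by symmetry that the integral is positive. Then $1_S$ is strictly better than $1_{S'}$ from all initial states near $y$. On an open half-ball at $y$, the unique greedy set is $S'$. By Theorem 2, no greedy strategy is optimal from almost every point of this half-ball.

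Finally, the initial states that admit a greedy optimal strategy form a closed set. This follows from weak-\* compactness, because both optimality and the greedy condition
$$\int_0^T\Big(\max_{v\in\mathcal P}\sum_ev_ew_e(x)-\sum_eu_ew_e(x)\Big)dt=0$$
pass to the limit. The complement is the required open set. ∎

Theorem 1 also settles when any adversary, greedy or not, can ignore the horizon.

**Corollary 1.** *Fix a kernel. Every initial state admits a single strategy on $[0,\infty)$ that is optimal for all horizons if and only if the network and budget are listed.*

*Proof.* Sufficiency is Theorem 1(a). Conversely, for almost every $t$, such a strategy satisfies (1) for all rational $T>t$. As $T\downarrow t$, we have $p(t)/\int_t^Tk\to x(t)$. So the strategy is greedy, and Theorem 1(b) applies. ∎

**Remark 1.** In the electrical picture of [3], the greedy rule ranks a link by its current times its voltage. The MP ranks it by its current times the voltage of the co-state. In the listed cases, the state and the co-state of $1_S$ stay in one cone $C$, so both rankings select $S$.

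## III. An Adversary Limited to Polynomial Time

We next ask whether some other efficient method can find the optimal utility on general networks.

**Theorem 3.** *Fix $\ell\ge1$ and $\delta\in(0,1)$, and let $k\equiv1$. Given a connected network, an initial state and a horizon, with rational data written in binary, it is NP-hard to approximate $J^\star$ within a factor $2^{n^{1-\delta}}$.*

We reduce from 3-SAT. A pulse passes through layers of nodes that act on increasingly slow time scales. In each layer, the budget suffices to prolong the pulse at only one node, and this choice encodes a literal. A small gap is then amplified by repeating the formula in series, a device familiar from hardness results for matrix products such as [10].

Take a formula with $M$ clauses of three literals each, and put
$$D=100\ell M,\qquad N=D^8,\qquad R=N^{\lceil1/\delta\rceil}.$$
The *core* network has layers $V_{-1},V_0,\dots,V_K$. The *ground* $V_{-1}$ is a complete graph on $N$ nodes with weights $1/\epsilon$, where $\epsilon$ is chosen below. Each node $v\in V_j$, $j\ge0$, has *input links* to distinct nodes $i$ of earlier layers, with weights $\epsilon^jc_{vi}$.

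The layer $V_0$ is a single node $o_0$, with $2\ell$ links of coefficient $1$ to the ground. An *amplifier of $i$* is a node with one link of coefficient $D$ to $i$, with $\ell-1$ links of coefficient $D$ to the ground, and with one link of coefficient $1$ to the ground. After $V_0$ come $R$ blocks. Block $r$ consists, in order, of:

1. for each variable, a layer of two amplifiers of $o_{r-1}$, called its *literal nodes*;
2. for each clause, a layer of three *clause nodes*, which are amplifiers of its three literal nodes;
3. a layer with one node $o_r$, which has links of coefficient $1$ to the $3M$ clause nodes and to $\ell-1$ ground nodes.

The initial value is $\ell$ at $o_0$, $-\ell/N$ on the ground, and $0$ elsewhere. One more node is added later, so that $n\le DR$ in total.

In this section, $\|\cdot\|$ is the $L^1$ norm on $[0,\infty)$. The notation $O(\cdot)$ hides factors of at most $2^{\mathrm{poly}(n)}$ that do not depend on $\epsilon$ or on the strategy. We take $\epsilon=2^{-n^c}$ for a sufficiently large integer constant $c$. Then all $O(\sqrt\epsilon)$ terms are as small as required below, and the data have polynomial length.

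The core stays connected after any $\ell$ links are removed. So the eigenvalues of every $L(u)$ on zero-sum vectors are at least $\epsilon^K/n^2\ge\epsilon^{K+1}$. In particular, the norms below are finite.

Let $U_j$ be the union of the layers up to $V_j$, and let $\mu_j$ be the mean of $x$ on $U_j$. Put $y_v=x_v-\mu_{j-1}$ for $v\in V_j$, $j\ge0$, and $y_v=x_v-\mu_{-1}$ on the ground. At time $0$, only $y_{o_0}=\ell(1+1/N)$ is nonzero. Define
$$\sigma_j=\sum_{v\in U_j}|y_v|,\qquad \tau_j=\epsilon^{-j-1/2}.$$
For $v\in V_j$, $j\ge0$, with sums taken over the input links of $v$, define
$$d_v=\sum_ic_{vi}(1-u_{vi}),\qquad f_v=\sum_ic_{vi}(1-u_{vi})y_i,\qquad g_v(t)=\epsilon^j\exp\Big(-\epsilon^j\int_0^td_v\Big).$$
Note that $1\le d_v\le D^2$ and $|f_v|\le D\sigma_{j-1}$. Let $Q_v=\int_0^{\tau_{j-1}}f_v$ for $j\ge1$, and $Q_{o_0}=y_{o_0}(0)$.

**Lemma 4.** *For every strategy on the core, $\|\sigma_K\|=O(1)$ and $\|\sigma_{-1}\|=O(\epsilon)$. For $j\ge0$ and $v\in V_j$,*
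$$\int_{\tau_j}^\infty\sigma_j=O(\sqrt\epsilon),\qquad \|y_v-Q_vg_v\|\le7D^{-6}\|\sigma_j\|+O(\sqrt\epsilon). \tag{5}$$

*Proof.* We have $\mu_h-\mu_{h-1}=|U_h|^{-1}\sum_{v\in V_h}y_v$. So any two of $\mu_{-1},\dots,\mu_j$ differ by at most $\sigma_j/N$, and any two values of $x$ on $U_j$ differ by at most $2\sigma_j$.

Let $F_v=\sum_ic_{vi}(1-u_{vi})(x_v-x_i)$. Then
$$|F_v|\le2D^2\sigma_j,\qquad |F_v-(d_vy_v-f_v)|\le D^2\sigma_j/N .$$
The input links of layers after $V_j$ have weights $O(\epsilon^{j+1})$, so
$$\epsilon^{-j}\dot y_v=-F_v-|U_{j-1}|^{-1}\sum_{v'\in V_j}F_{v'}+O(\epsilon)\sigma_K .$$
Since $|V_j|\le3$, this gives
$$\epsilon^{-j}\dot y_v=-d_vy_v+f_v+\rho_v,\qquad|\rho_v|\le7D^{-6}\sigma_j+O(\epsilon)\sigma_K. \tag{6}$$

The ground part of $y$ starts at zero, contracts at rate at least $(N-2\ell)/\epsilon$, and has forcing $O(1)\sigma_K$. Hence $\|\sigma_{-1}\|=O(\epsilon)\|\sigma_K\|$. By (6) and $d_v\ge1$,
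$$|y_v(t)|\le|y_v(0)|e^{-\epsilon^jt}+\int_0^t\epsilon^je^{-\epsilon^j(t-s)}|f_v+\rho_v|(s)\,ds. \tag{7}$$
Integrating and summing over $V_j$ gives
$$\tfrac12\|\sigma_j\|\le(1+3D)\|\sigma_{j-1}\|+2\ell+O(\epsilon)\|\sigma_K\| .$$
Iterating yields $\|\sigma_K\|=O(1)+O(\epsilon)\|\sigma_K\|$, which proves the first two claims.

Next let $\psi_j(t)=\min(1,t/\tau_j)$. Then $\psi_j\le\psi_{j-1}$, and $\psi_j(t)\le\psi_j(s)+(t-s)/\tau_j$ for $t\ge s$. Multiply (7) by $\psi_j(t)$, integrate, and use $\epsilon^j\tau_j=\epsilon^{-1/2}$. This gives
$$\tfrac12\|\psi_j\sigma_j\|\le(1+3D)\|\psi_{j-1}\sigma_{j-1}\|+O(\sqrt\epsilon).$$
So $\|\psi_j\sigma_j\|=O(\sqrt\epsilon)$, which implies the first bound in (5).

Finally, solve (6) by variation of constants. The term $\rho_v$ contributes at most $\|\rho_v\|$ in norm. For $j=0$, the term $f_v$ contributes $O(\epsilon)$. For $j\ge1$, the part of $f_v$ after $\tau_{j-1}$ contributes $O(\sqrt\epsilon)$. For $s\le\tau_{j-1}$, the value $f_v(s)$ is multiplied by
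$$1_{t>s}\,g_v(t)\exp\Big(\epsilon^j\int_0^sd_v\Big).$$
This function of $t$ differs from $g_v$ by $O(\sqrt\epsilon)$ in norm, because $\epsilon^js\le\sqrt\epsilon$. The second bound in (5) follows. ∎

Put $\gamma=D^2/(3M-1)$, $\alpha_-=\gamma(M-0.3)$ and $\alpha_+=\gamma(M-0.1)$.

**Lemma 5.** *If the formula is unsatisfiable, every strategy on the core has $\|y_{o_R}\|\le2\alpha_-^R$. If it is satisfiable, some strategy has $|\int_0^\infty y_{o_R}|\ge\alpha_+^R/4$.*

*Proof.* Let $\kappa_v=\|g_v\|\le1$. For $r\ge1$ we have $\kappa_{o_r}\le1/(3M-1)$.

For an amplifier, $d_v\ge1+D(\ell-s_v)$, where $s_v$ is the budget spent on its input links. At each time $t$, all but at most one amplifier of a layer satisfy $\int_0^ts_v\le\ell t/2$. Hence $\sum_{v\in V_j}g_v(t)\le\epsilon^j(e^{-\epsilon^jt}+2e^{-D\epsilon^jt/2})$, and
$$\sum_{v\in V_j}\kappa_v\le1+4/D\quad\text{in each layer of amplifiers.} \tag{8}$$

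Write $I_r=\|y_{o_r}\|$ and $Y_v=\int_0^\infty y_v$. Let $\Sigma_r=\|\sigma_j\|$ for the layer $j$ of $o_r$, and let $E_r=8D^{-6}\Sigma_r$. Since $\ell\le d_{o_0}\le2\ell$, Lemma 4 gives $1/4\le I_0\le2$ and $\Sigma_0\le3$. As $\Sigma_r\ge1/4$, the number $E_r$ bounds the error in (5) in block $r$, together with any further $O(\sqrt\epsilon)$ terms. In particular it absorbs the inputs from the ground.

Let $\Gamma_r=\sum_v\kappa_v\kappa_{l(v)}$, where $v$ runs over the clause nodes of block $r$ and $l(v)$ is the literal node that $v$ amplifies. Applying (5) to the three stages of the block gives
$$\|y_l\|\le D\kappa_lI_{r-1}+E_r,\qquad\|y_v\|\le D^2\kappa_v\kappa_{l(v)}I_{r-1}+(D+1)E_r,$$
$$I_r\le\gamma\Gamma_rI_{r-1}+2DE_r. \tag{9}$$
The block has at most $D/10$ nodes, and each has norm at most $2D^2I_{r-1}+2DE_r$. It follows that $\Sigma_r\le2\Sigma_{r-1}+D^3I_{r-1}$. So for any number $Z$,
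$$I_{r-1}\le Z,\ \ \Sigma_{r-1}\le D^3Z\quad\Longrightarrow\quad\Sigma_r\le3D^3Z,\ \ 2D^2E_r\le Z\le0.1\gamma Z. \tag{10}$$

**Case 1: the formula is unsatisfiable.** In block $r$, make true one literal of each variable with the larger $\kappa$. Some clause is false, and by (8) its literal nodes have $\kappa_l\le\frac12(1+4/D)$. Hence
$$\Gamma_r\le(1+4/D)^2(M-\tfrac12)\le M-0.4 .$$
Apply (9) and (10) with $Z=2\alpha_-^{r-1}$. By induction, $I_r\le2\alpha_-^r$ and $\Sigma_r\le2D^3\alpha_-^r$.

**Case 2: the formula is satisfiable.** Fix a satisfying assignment. In each layer of amplifiers, select a node that corresponds to a true literal. Select also every $o_r$, $r\ge1$. For $1\le j\le K$, during $[\tau_{j-1},\tau_j)$, break $\ell$ heaviest input links of the selected node of $V_j$. Break nothing at other times.

The selected amplifiers then have $\kappa_v=1-O(\sqrt\epsilon)$, and $\kappa_{o_r}=1/(3M-1)-O(\sqrt\epsilon)$. No input link of $V_j$ is broken before $\tau_{j-1}$, so $Q_v=\sum_ic_{vi}Y_i+O(\sqrt\epsilon)$. Applying (5) to the three stages now gives
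$$|Y_{o_r}-D^2\kappa_{o_r}\Gamma_rY_{o_{r-1}}|\le2DE_r,\qquad D^2\kappa_{o_r}\Gamma_r\ge\gamma M-O(\sqrt\epsilon).$$
Since $g_v>0$, (5) also gives $|Y_{o_{r-1}}|\ge I_{r-1}-2E_r$. Using $2\gamma M\le D^2$, we obtain
$$I_r\ge|Y_{o_r}|\ge\gamma MI_{r-1}-2D^2E_r .$$
Apply (10) with $Z=I_{r-1}$. By induction, $|Y_{o_r}|\ge\alpha_+I_{r-1}$ and $\Sigma_r\le D^3I_r$. The claim follows from $I_0\ge1/4$. ∎

*Proof of Theorem 3.* Attach a new leaf, with initial value $0$, to $o=o_R$ by a link $e$ of weight $\beta=\epsilon^{K+2}$. Let $T=\beta^{-3}$, and extend strategies by zero after $T$.

Let $z$ be the value of the leaf, let $\tilde x$ be the state of the core minus its mean, and let $\nu=n/(n-1)$. Then
$$\dot z=\beta(1-u_e)(\tilde x_o-\nu z),\qquad|x|^2=|\tilde x|^2+\nu z^2 .$$
Integrating the resulting differential inequality for $|z|$ gives
$$\sup|z|\le\beta\|\tilde x_o\|,\qquad\|\dot z\|\le2\beta\|\tilde x_o\| .$$

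Let $x^c$ be the trajectory of the core alone under the same strategy. The vector $\tilde x$ obeys the same equation as $x^c$, with an added forcing of size at most $|\dot z|$. So
$$\|\tilde x-x^c\|\le\epsilon^{-K-1}\|\dot z\|\le2\epsilon\|\tilde x\| .$$
By Lemma 4, $\|\tilde x-x^c\|=O(\epsilon)$ and $\int|\tilde x|^2\le|x_0|\,\|\tilde x\|=O(1)$. Consequently,
$$\beta J(u)=O(\beta)+\frac\nu T\int_0^T(z/\beta)^2\,dt .$$
Note also that $x^c_o=(1-\frac1{n-1})y_o$, where $y$ refers to the core alone.

If the formula is unsatisfiable, Lemma 5 gives $\sup|z|/\beta\le3\alpha_-^R$. So $\beta J^\star\le19\alpha_-^{2R}$.

If it is satisfiable, follow the strategy of Lemma 5 until $\tau_K$, and break $e$ from then on. Since $\beta\tau_K\le\epsilon$, the first bound in (5) gives
$$z(\tau_K)/\beta=\Big(1-\frac1{n-1}\Big)Y_o+O(\sqrt\epsilon).$$
This has modulus at least $\alpha_+^R/5$, and $z$ is constant afterwards. So $\beta J^\star\ge\alpha_+^{2R}/26$.

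The ratio of the two bounds is at least
$$(1+0.2/M)^{2R}/494\ \ge\ 2^{0.4R/M-9}\ \ge\ 2^{40R/D-9}.$$
On the other hand, $n^{1-\delta}\le DR/R^\delta\le R/D^7$. The ratio therefore exceeds the square of $2^{n^{1-\delta}}$, and an approximation within that factor decides satisfiability. ∎

**Remark 2.** Large numbers are necessary for an exponential factor. Every trajectory satisfies $e^{-\lambda t}|x_0|\le|x(t)|\le|x_0|$, where $\lambda$ is the largest eigenvalue of $L$. So for $k\equiv1$, every strategy is within a factor $1+2\lambda T$ of the optimum.

## IV. Examples

Both examples are computed in closed form. The first shows that the greedy rule can lose an unbounded factor on three nodes. Take the path with $a_{12}=5$ and $a_{23}=1$, and let $\ell=1$, $k\equiv1$ and $x_0=(0,1,-1)$. The greedy rule breaks link $12$ forever, because $w_{12}=5e^{-4t}>4e^{-4t}=w_{23}$. Then $|x(t)|^2=2e^{-4t}$, and $J<1/2$. Breaking link $23$ instead gives $|x(t)|^2=\frac32+\frac12e^{-20t}$, and $J>3T/2$.

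The second shows that tie-breaking matters in Theorem 1(a). Take the complete graph on four nodes with unit weights, $\ell=2$ and $x_0=(1,1,-1,-1)$. Breaking $\{13,24\}$ forever is greedy, and gives $|x(t)|^2=4e^{-4t}$. Breaking $\{13,14\}$ forever is also greedy, and gives $\frac83e^{-2t}+\frac43e^{-8t}$, which is larger for all $t>0$. By the proof of Theorem 1(a), a correct choice in every listed case is the greedy set of a small generic perturbation of $x_0$.

## V. Conclusion

For connected networks with $1\le\ell<m$, the greedy rule of [3] is optimal for all initial states and horizons exactly in the cases (L1)–(L3). There, with suitable tie-breaking, it never switches and maximizes the disagreement at every instant. On general weighted networks with data in binary, the optimal utility is NP-hard to approximate within $2^{n^{1-\delta}}$, even for a budget of one link. We have not determined which exceptional horizons actually occur in Theorem 1(b), nor the complexity of the problem with unit weights and a fixed budget.

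## References

[1] J. N. Tsitsiklis, *Problems in Decentralized Decision Making and Computation*, Ph.D. thesis, MIT, 1984.

[2] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Automat. Control*, vol. 49, 2004.

[3] A. Khanafer, B. Touri, and T. Başar, "Robust distributed averaging in networks," arXiv:1303.2422.

[4] A. Khanafer, B. Touri, and T. Başar, "Robust distributed averaging on networks with adversarial intervention," arXiv:1304.0055.

[5] A. Khanafer and T. Başar, "Robust distributed averaging: When are potential-theoretic strategies optimal?" arXiv:1407.6075.

[6] S. R. Etesami, "Maximizing convergence time in network averaging dynamics subject to edge removal," arXiv:2009.05208.

[7] O. Ron, M. Margaliot, and M. S. Branicky, "Switching between linear consensus protocols: A variational approach," arXiv:1407.2399.

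[8] L. Gurvits and A. Olshevsky, "Stability testing of matrix polytopes," arXiv:math/0611092.

[9] Z. Wu and Q. He, "Optimal switching sequence for switched linear systems," arXiv:1805.04677.

[10] A. Condon, "The complexity of the max word problem and the power of one-way interactive proof systems," *Computational Complexity*, vol. 3, 1993.

[11] F. Blanchini, "Set invariance in control," *Automatica*, vol. 35, 1999.
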